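# A TWO-SIDED GMRES CONVERGENCE ANALYSIS FOR ILL-CONDITIONED EIGENVECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sacchi and Simoncini bounded the GMRES residual norm by a constrained polynomial least squares problem on the eigenvalues, for matrices whose eigenvectors are orthonormal apart from one nearly dependent group. We prove a two-sided estimate that needs neither the constraint nor the orthogonality. For every nonsingular diagonalizable matrix and every initial residual, we compare GMRES with a normal problem having the same eigenvalues. Up to the norms of the matrices of unit right and left eigenvectors, the ratio of the two residual norms lies between one and a weighted geometric mean of the eigenvalue condition numbers. The weights that one eigenvalue receives *over the whole run* add up to at most a number $\tau$ determined by the spectrum. This number is at most twice the worst-case number of steps that the normal problem needs to reduce the residual by a factor of three, and it cannot be replaced by a smaller fixed multiple of itself. In the Sacchi–Simoncini model with $\ell$ affected eigenvectors, coupling of norm at most one and parameter $\varepsilon\le1$, the area between the two logarithmic convergence curves is at most $\tau\ell\log(2\ell/\varepsilon)$, and the delay is at most $\tau\ell$ steps.

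**Key words.** GMRES, eigenvalue condition numbers, nonnormal matrices, two-sided residual bounds

**AMS subject classifications.** 65F10, 65F35

## 1. Introduction.

Consider a linear system $Ax=b$ with $A\in\mathbb C^{n\times n}$ nonsingular and with initial residual $r_0\neq0$. In exact arithmetic, step $m$ of GMRES [8] produces a residual of Euclidean norm

$$\|r_m\|=\min_{p\in\mathbb P_m^*}\|p(A)r_0\|,$$

where $\mathbb P_m^*$ consists of the polynomials of degree at most $m$ with $p(0)=1$. We assume throughout that $A=X\Lambda X^{-1}$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $X$ has unit columns. With $\kappa(X)=\|X\|\|X^{-1}\|$, the classical estimate reads

$$\frac{\|r_m\|}{\|r_0\|}\le\kappa(X)M_m,\qquad M_m:=\min_{p\in\mathbb P_m^*}\max_i|p(\lambda_i)|.\tag{1.1}$$

Some information on the eigenvectors is indispensable [3]. However, (1.1) charges the full factor $\kappa(X)$ at every step, even if only two eigenvectors are responsible for it.

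Sacchi and Simoncini [9] addressed this defect for matrices of the form

$$A=\widehat X\widehat R\Lambda\widehat R^{-1}\widehat X^H,\qquad \widehat R=\begin{bmatrix}I&&\\&I&R_0\\&&\varepsilon I\end{bmatrix},\qquad\Lambda=\operatorname{blkdiag}(\Lambda_1,\Lambda_2,\Lambda_3),\tag{1.2}$$

with $\widehat X$ unitary, $\varepsilon>0$ and $R_0\in\mathbb C^{\ell_2\times\ell_3}$. For $R_0$ of full rank and $\widehat c_0=\widehat X^Hr_0$, their main result [9, Theorems 2.4 and 4.1] is

$$\|r_m\|\le\gamma\min_{\substack{p\in\mathbb P_m^*\\ p(\Lambda_2)R_0=(1-\varepsilon)R_0p(\Lambda_3)}}\|p(\Lambda)\widehat c_0\|,\qquad\gamma\le1+\|R_0\|.\tag{1.3}$$

The large constant has disappeared, but three questions remain. The cost of the constraint is not estimated. There is no lower bound, and in fact (1.3) can overestimate by an arbitrary factor (Remark 5.2). Finally, eigenvector matrices without the orthogonality in (1.2) are discussed in [9, section 5], but no residual bound is proved for them.

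Other refinements of (1.1) also replace $A$ by a normal problem. Embree [2, Corollary 2.2] uses the eigenvalue condition numbers as the right-hand side of that problem, and he gives further bounds based on spectral projectors. Titley-Peloquin, Pestana, and Wathen [10] bound $\|r_m\|$ by $\|X\|\min_p\|p(\Lambda)X^{-1}r_0\|$. Exact formulas in terms of eigenvalues and eigenvectors are derived in [7]. Matalon and Spillane [6] characterize the pairs of convergence curves that two inner products can produce, and they compare the curves step by step through extreme singular values. See [4] for a recent account of convergence results that includes [9].

Our starting point is the weighted problem of [2, 10]. The new ingredient is an estimate of the effect of the weights on all iterations together. Let $Y$ contain the unit left eigenvectors, let $\kappa_i$ be the eigenvalue condition numbers, and put $c_0=Y^Hr_0$. We prove that, until termination,

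$$\frac1{\|Y\|}\le\frac{\|r_m\|}{\min_{p\in\mathbb P_m^*}\|p(\Lambda)c_0\|}\le\|X\|\prod_{i=1}^n\kappa_i^{\omega_{im}},\qquad\sum_i\omega_{im}=1,\quad\sum_m\omega_{im}\le\tau,$$

where $\omega_{im}\ge0$ and $\tau$ depends only on the spectrum. The last inequality is the essential one: over an entire run, an ill-conditioned eigenvalue is charged at most $\tau$ times.

For the model (1.2), we also show that the constraint in (1.3) can be deleted. This is possible at every step after a delay independent of $\varepsilon$. If the second block of $\widehat c_0$ has no zero entry, it is also possible without delay, with any $\gamma>1$, outside an explicitly bounded number of steps. At the exceptional steps (1.3) may remain the better estimate.

The paper is organized as follows. Section 2 contains the tools and section 3 the main result. Section 4 gives a companion result in terms of singular values, which covers the general situation of [9]. Section 5 treats the model (1.2), and section 6 establishes sharpness.

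## 2. The normal reference problem.

### 2.1. Notation.

Let $\kappa_i\ge1$ be the norm of the $i$th row of $X^{-1}$. If $\lambda_i$ is simple, this is its usual condition number. We set

$$K=\operatorname{diag}(\kappa_1,\dots,\kappa_n),\qquad Y^H=K^{-1}X^{-1},\qquad c_0=Y^Hr_0.$$

The columns of $Y$ are unit left eigenvectors, and $\|X\|\|Y\|\le\min\{n,\kappa(X)\}$. In particular, this product stays bounded when eigenvectors coalesce.

For $c\ne0$ and $S\in\mathbb C^{n\times n}$ define

$$\nu_m(S,c)=\min_{p\in\mathbb P_m^*}\|Sp(\Lambda)c\|,\qquad\nu_m(c)=\nu_m(I,c).$$

Thus $\nu_m(c)$ is the GMRES residual norm for the normal matrix $\Lambda$, and

$$\|r_m\|=\nu_m(X,Kc_0)=\nu_m(Y^{-H},c_0).\tag{2.1}$$

Let $d=d(c)$ be the number of distinct eigenvalues $\lambda_i$ with $c_i\ne0$. For nonsingular $S$ we have $\nu_m(S,c)>0$ exactly when $m<d$, so GMRES on $(A,r_0)$ terminates at step $d(c_0)$. Multiplying polynomials gives

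$$\nu_{m+k}(c)\le M_k\,\nu_m(c),\qquad M_{m+k}\le M_mM_k.\tag{2.2}$$

The spectrum enters our bounds through the two numbers

$$\tau=\min_{k\ge1,\ M_k<1}k\,\frac{1+M_k}{1-M_k},\qquad k_*=\min\{k:M_k\le1/3\}.$$

Both are at most $n$, because $M_n=0$. They differ by at most a factor of two.

**Proposition 2.1.** *It holds that $k_*\le\tau\le2k_*$.*

*Proof.* The choice $k=k_*$ gives $\tau\le2k_*$. Let $k$ attain the minimum, write $\tau=kt$, and put $j=\lfloor t\rfloor\ge1$. Then $M_k=(t-1)/(t+1)\le j/(j+2)$. By (2.2) and Bernoulli's inequality, $M_{jk}\le(1+2/j)^{-j}\le1/3$. Hence $k_*\le jk\le\tau$. $\square$

If the spectrum lies in a disk $|z-z_0|\le\rho|z_0|$ with $\rho<1$, then $M_j\le\rho^j$ and $\tau\le(1+\rho)/(1-\rho)$. If it is real and positive, the Chebyshev bound $M_j\le2\exp(-2j\sqrt{\lambda_{\min}/\lambda_{\max}})$ gives $\tau\le2\lceil\sqrt{\lambda_{\max}/\lambda_{\min}}\,\rceil$. Neither estimate depends on $n$.

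### 2.2. Changing the inner product.

Let $H$ be Hermitian and $c\ne0$. For $t\in\mathbb R$ and $0\le m<d$, let $s_m(t)$ be the vector of least norm among the $e^{tH}p(\Lambda)c$ with $p\in\mathbb P_m^*$. Put $u_m(t)=s_m(t)/\|s_m(t)\|$.

**Lemma 2.2.** *For $0\le m<d$ and $0\le i\le j<d$,*

$$\frac{\mathrm d}{\mathrm dt}\log\nu_m(e^{tH},c)=u_m^HHu_m,\qquad u_j^Hu_i=\frac{\nu_j(e^{tH},c)}{\nu_i(e^{tH},c)}.$$

*Proof.* The matrix $B_m=[\Lambda c,\dots,\Lambda^mc]$, empty for $m=0$, has full column rank. Hence $s_m=e^{tH}(c-B_my_m(t))$ with $y_m$ smooth, and $s_m$ is orthogonal to the range of $e^{tH}B_m$. From $s_m'=Hs_m-e^{tH}B_my_m'$ we obtain $(\|s_m\|^2)'=2s_m^HHs_m$, which is the first identity. For $i\le j$, the vector $s_i-s_j$ lies in the range of $e^{tH}B_j$. Therefore $s_j^Hs_i=\|s_j\|^2$, which is the second. $\square$

The second identity is a standard property of minimal residual methods. The link between residual decrease and the conditioning of the normalized residuals was used for rounding error analysis by Jiránek, Rozložník, and Gutknecht [5]. We need the following form of it, where $\preceq$ is the semidefinite order.

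**Lemma 2.3.** *Let $c\neq0$, and let $v_0,\dots,v_{d-1}\in\mathbb C^n$ satisfy $|v_j^Hv_i|\le\nu_j(c)/\nu_i(c)$ for $i\le j$. Then $\sum_{m<d}v_mv_m^H\preceq\tau I$.*

*Proof.* For $0\le\rho<1$ and finitely many vectors $w_i$ of norm at most one,

$$|w_j^Hw_i|\le\rho^{j-i}\ \text{ for all } i<j\quad\Longrightarrow\quad\sum_iw_iw_i^H\preceq\frac{1+\rho}{1-\rho}\,I.\tag{2.3}$$

Indeed, the sum has the same norm as the Gram matrix of the $w_i$, whose absolute row sums are at most $1+2\rho+2\rho^2+\cdots$.

Let $k$ attain the minimum defining $\tau$. By (2.2), each subsequence $v_h,v_{h+k},v_{h+2k},\dots$ with $0\le h<k$ satisfies the hypothesis of (2.3) with $\rho=M_k$. Adding the $k$ resulting inequalities proves the claim. $\square$

## 3. A convergence analysis without constraints.

We can now state the main result. It allows a set $J$ of eigenvalues to be paid for by a delay instead of a factor. The basic case is $J=\emptyset$.

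**Theorem 3.1.** *Let $A$ be nonsingular and diagonalizable, let $c_0=Y^Hr_0$, and let $d$ be the step at which GMRES terminates. Then*

$$\|r_m\|\ge\frac{1}{\|Y\|}\min_{p\in\mathbb P_m^*}\|p(\Lambda)c_0\|\qquad(m\ge0).\tag{3.1}$$

*For each $J\subseteq\{1,\dots,n\}$ there are numbers $\omega_{im}\ge0$, depending on $A$, $r_0$ and $J$, with*

$$\sum_{i=1}^n\omega_{im}=1\quad(0\le m<d),\qquad\sum_{m=0}^{d-1}\omega_{im}\le\tau\quad(1\le i\le n),\tag{3.2}$$

*such that for $0\le m<d$,*

$$\|r_{m+|J|k_*}\|\le\|X\|\,G_m\min_{p\in\mathbb P_m^*}\|p(\Lambda)c_0\|,\qquad G_m:=\prod_{i\notin J}\kappa_i^{\omega_{im}}.\tag{3.3}$$

*In particular, $G_m\ge1$ and $\prod_{m<d}G_m\le\prod_{i\notin J}\kappa_i^{\tau}$.*

*Proof.* Inequality (3.1) follows from $Y^Hp(A)r_0=p(\Lambda)c_0$.

Let $K_J$ be obtained from $K$ by replacing $\kappa_i$ with $1$ for $i\in J$. Apply Lemma 2.2 with $H=\log K_J$ and $c=c_0$, and define

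$$\omega_{im}=\int_0^1|e_i^Hu_m(t)|^2\,\mathrm dt.\tag{3.4}$$

The first relation in (3.2) holds because $u_m(t)$ is a unit vector. Since $H$ is diagonal, $\nu_m(e^{tH},c_0)=\nu_m(e^{tH}c_0)$. By the second identity of Lemma 2.2, the vectors $u_m(t)$ therefore satisfy the hypothesis of Lemma 2.3 for the vector $e^{tH}c_0$. Thus $\sum_m|e_i^Hu_m(t)|^2\le\tau$ for every $t$, and the second relation in (3.2) follows. Integrating the first identity of Lemma 2.2 gives

$$\nu_m(K_Jc_0)=G_m\,\nu_m(c_0).\tag{3.5}$$

Choose $q\in\mathbb P_{k_*}^*$ with $|q|\le1/3$ on the spectrum, and put

$$\psi(z)=\prod_{i\in J}\frac{q(z)-q(\lambda_i)}{1-q(\lambda_i)}.\tag{3.6}$$

Then $\psi\in\mathbb P_{|J|k_*}^*$ and $\psi(\lambda_i)=0$ for $i\in J$. On the spectrum, each numerator has modulus at most $2/3$ and each denominator has modulus at least $2/3$, so $|\psi|\le1$ there. For every $p\in\mathbb P_m^*$ we obtain

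$$\|r_{m+|J|k_*}\|\le\|XK\psi(\Lambda)p(\Lambda)c_0\|\le\|X\|\,\|p(\Lambda)K_Jc_0\|.$$

Minimizing over $p$ and using (3.5) proves (3.3). $\square$

Annihilating a few eigenvalues by an extra polynomial factor is a classical device; see [1, 2]. The particular factor (3.6) is chosen so that it does not grow on the rest of the spectrum.

To interpret the theorem, let $J=\emptyset$, and suppose that $\ell$ condition numbers are at most $\kappa$, with $\kappa>1$, and the others equal one. For $\theta>0$, the inequality $G_m\ge\kappa^\theta$ can then hold for at most $\tau\ell/\theta$ steps, however large $\kappa$ is. At all other steps, the upper and lower bounds differ by less than the factor $\|X\|\|Y\|\kappa^\theta$.

The theorem also yields an explicit replacement for (1.1) at every step.

**Corollary 3.2.** *Order the condition numbers so that $\kappa_1\ge\dots\ge\kappa_n$, and assume that $M_j\le C\rho^j$ for all $j\ge0$. Then for every $m\ge0$,*

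$$\frac{\|r_m\|}{\|r_0\|}\le C^2\,\|X\|\|Y\|\,\Gamma_m\,\rho^m,\qquad\Gamma_m=(\kappa_1\cdots\kappa_n)^{\tau/(m+1)}.$$

*The bound also holds with $\Gamma_m=(\kappa_1\cdots\kappa_j)^{1/j}$ for any integer $j$ with $1\le j\le\min\{n,(m+1)/\tau\}$.*

*Proof.* We may assume $m<d$. Take $J=\emptyset$ and let $\bar\omega_i$ be the average of $\omega_{i0},\dots,\omega_{im}$. The smallest of $G_0,\dots,G_m$, say $G_h$, is at most their geometric mean $\prod_i\kappa_i^{\bar\omega_i}$. By (3.2), $\sum_i\bar\omega_i=1$ and $\bar\omega_i\le\tau/(m+1)$, and the latter is at most $1/j$ in the second case. Hence $G_h\le\Gamma_m$ for either choice of $\Gamma_m$. By (2.1), (2.2) and (3.5),

$$\|r_m\|\le\|X\|M_{m-h}\,\nu_h(Kc_0)=\|X\|M_{m-h}G_h\,\nu_h(c_0)\le\|X\|M_{m-h}M_h\Gamma_m\|c_0\|.$$

Finally, $\|c_0\|\le\|Y\|\|r_0\|$. $\square$

Thus, if $\ell$ condition numbers are about $1/\varepsilon$ and the others equal one, the factor of order at least $\varepsilon^{-1}$ in (1.1) can be replaced by $C\|X\|\|Y\|$ times about $\varepsilon^{-\tau\ell/(m+1)}$.

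For positive spectra we can also quantify the influence of the location of an ill-conditioned eigenvalue.

**Proposition 3.3.** *If all eigenvalues are real and positive, the numbers (3.4) also satisfy*

$$\sum_{m<d}\omega_{im}\le\min\left\{\frac{\lambda_{\max}}{\lambda_i},\ 4\sqrt{\frac{\lambda_{\max}}{\lambda_i}}\right\}.$$

*Proof.* It suffices to bound $\sum_m|e_i^Hu_m(t)|^2$ for fixed $t$. Put $c=e^{tH}c_0$. For $h<j$, the vector $\Lambda u_h$ lies in $\operatorname{span}\{\Lambda c,\dots,\Lambda^jc\}$, so $u_j^H\Lambda u_h=0$. With $\theta_m=u_m^H\Lambda u_m$, the vectors $\theta_m^{-1/2}\Lambda^{1/2}u_m$ are therefore orthonormal. For any $\vartheta>0$, Bessel's inequality gives

$$\sum_{m:\,\theta_m\le\vartheta}|e_i^Hu_m|^2\le\vartheta/\lambda_i.$$

The choice $\vartheta=\lambda_{\max}$ proves the first bound, which implies the second if $\lambda_i\ge\lambda_{\max}/4$.

Otherwise let $\vartheta=2\sqrt{\lambda_i\lambda_{\max}}<\lambda_{\max}$ and $\rho=(1-\vartheta/\lambda_{\max})^{1/2}$. If $\theta_m>\vartheta$, then

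$$\|(I-\Lambda/\lambda_{\max})u_m\|^2\le1-\theta_m/\lambda_{\max}\le\rho^2,$$

so that $\nu_{m+1}(c)\le\rho\,\nu_m(c)$. By Lemma 2.2, the subsequence of these $u_m$ satisfies the hypothesis of (2.3). Its contribution to the sum is at most $(1+\rho)^2/(1-\rho^2)\le4\lambda_{\max}/\vartheta$. Adding $\vartheta/\lambda_i$ gives the second bound. $\square$

*Example 3.4.* In the first case of [9, Example 2.7] the eigenvalues are $1,\dots,50$. Only $49$ and $50$ are ill-conditioned, both with condition number $\kappa=\sqrt{1+\varepsilon^{-2}}$. By Proposition 3.3, the product of the factors $G_m$ over all iterations is at most $\kappa^{2.03}$. In contrast, (1.1) contains a factor of at least $\kappa$ at each iteration.

## 4. The general situation.

A single small singular value of $X$ can make every $\kappa_i$ large. This is the spreading of ill-conditioning observed in [9, section 5]. To handle it we allow $H$ to be nondiagonal. The intermediate problems are then no longer normal, so Lemma 2.3 does not apply to their normalized residuals directly. It does apply once these vectors are suitably damped.

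We write $\sigma_1(S)\ge\dots\ge\sigma_n(S)$ for the singular values of $S$, and $\log_+x=\log\max\{x,1\}$.

**Theorem 4.1.** *Let $c\ne0$, $S\in\mathbb C^{n\times n}$ and $\sigma>0$, and put $Q_m=\nu_m(S,c)/\nu_m(c)$ for $0\le m<d(c)$. Then*

$$\sum_{m:\,Q_m>\sigma}\left(1-\frac{\sigma^2}{Q_m^2}\right)\le2\tau\sum_{i=1}^n\log_+\frac{\sigma_i(S)}{\sigma}.\tag{4.1}$$

*If $S$ is nonsingular, then also*

$$\sum_{m:\,Q_m<\sigma}\left(1-\frac{Q_m^2}{\sigma^2}\right)\le2\tau\sum_{i=1}^n\log_+\frac{\sigma}{\sigma_i(S)}.\tag{4.2}$$

*Proof.* After scaling $S$ we may assume $\sigma=1$. Let $H$ be positive or negative semidefinite, write $|H|=\pm H\succeq0$, and set

$$D_m(t)=\log\frac{\nu_m(e^{tH},c)}{\nu_m(c)},\qquad v_m(t)=e^{-|D_m(t)|}u_m(t),\qquad0\le t\le1.$$

We have $D_m(0)=0$, and by Lemma 2.2 the derivative $D_m'=u_m^HHu_m$ does not change sign. Hence $|D_m|'=u_m^H|H|u_m$. For $i\le j$ the same lemma gives

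$$0\le v_j^Hv_i=e^{D_j-|D_j|}\,e^{-D_i-|D_i|}\,\frac{\nu_j(c)}{\nu_i(c)}\le\frac{\nu_j(c)}{\nu_i(c)}.$$

Lemma 2.3 thus applies to the $v_m(t)$, and

$$\frac{\mathrm d}{\mathrm dt}\sum_{m<d}\left(1-e^{-2|D_m|}\right)=2\sum_{m<d}v_m^H|H|v_m\le2\tau\operatorname{trace}|H|.$$

Integration yields

$$\sum_{m<d}\left(1-e^{-2|D_m(1)|}\right)\le2\tau\operatorname{trace}|H|.\tag{4.3}$$

Let $S=U\Sigma V^H$ be a singular value decomposition. For $H=V\operatorname{diag}(\log_+\sigma_i(S))V^H$ we have $\|Sv\|\le\|e^Hv\|$ for all $v$. Hence $Q_m\le e^{|D_m(1)|}$, and (4.3) implies (4.1). For $S$ nonsingular and $H=-V\operatorname{diag}(\log_+(1/\sigma_i(S)))V^H$ we have $\|Sv\|\ge\|e^Hv\|$. Hence $Q_m\ge e^{-|D_m(1)|}$, and (4.3) implies (4.2). $\square$

**Corollary 4.2.** *Let $0\le\ell<n$, and suppose that some $n-\ell$ columns of $X$ form a matrix with smallest singular value $\sigma$. Then*

$$\frac{\sigma}{\sqrt2}\,\nu_m(X^{-1}r_0)\le\|r_m\|\le\|X\|\,\nu_m(X^{-1}r_0)$$

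*for all but at most $4\tau\ell\log\kappa(X)$ values of $m$.*

*Proof.* The upper bound is that of [10]; by (2.1) it holds for all $m$. By interlacing, $\sigma\le\sigma_{n-\ell}(X)$. For $S=X$ and $c=X^{-1}r_0$, the right-hand side of (4.2) is therefore at most $2\tau\ell\log\kappa(X)$. Each step violating the lower bound contributes more than $1/2$ to the left-hand side. $\square$

The corollary applies to the rank revealing factorization of [9, section 5], with $\ell$ equal to the size of the last block. No assumption is needed on the off-diagonal blocks in the last block column of the triangular factor.

## 5. Close invariant subspaces.

We return to (1.2), with $R_0$ of any rank. Put $\ell=\ell_2+\ell_3$ and $\kappa_\varepsilon=(1+\|R_0\|^2/\varepsilon^2)^{1/2}$, and partition $\widehat c_0=[\widehat c^{(1)};\widehat c^{(2)};\widehat c^{(3)}]$ like $\Lambda$. We have

$$\widehat R^{-1}=\begin{bmatrix}I&&\\&I&-R_0/\varepsilon\\&&I/\varepsilon\end{bmatrix},$$

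and $\kappa_i$ is the product of the norms of the $i$th column of $\widehat R$ and the $i$th row of $\widehat R^{-1}$. Hence $\kappa_i=1$ in the first block and $\kappa_i\le\kappa_\varepsilon$ in the other two. Moreover,

$$X=\widehat X\operatorname{blkdiag}(I,X_0),\qquad Y=\widehat X\operatorname{blkdiag}(I,Y_0),\tag{5.1}$$

where $X_0,Y_0\in\mathbb C^{\ell\times\ell}$ have unit columns. In particular $\|X\|,\|Y\|\le\sqrt\ell$. The vectors $c_0$ and $\widehat c_0$ differ only in their second block.

**Theorem 5.1.** *Let $A$ be a nonsingular matrix of the form (1.2).*

(i) *With $d$ the termination step of GMRES,*

$$\sum_{m<d}\left|\log\frac{\|r_m\|}{\nu_m(c_0)}\right|\le\tau\ell\left(\log\kappa_\varepsilon+\frac{1+\log\ell}{e}\right).$$

(ii) *For every $m\ge0$ and every $\varepsilon>0$,*

$$\|r_{m+\ell k_*}\|\le\min_{p\in\mathbb P_m^*}\|p(\Lambda_1)\widehat c^{(1)}\|\le\min\{\nu_m(c_0),\nu_m(\widehat c_0)\}.$$

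(iii) *Suppose that $\widehat c^{(2)}$ has no zero entry, and let $\xi=\max_i|(R_0\widehat c^{(3)})_i/\widehat c^{(2)}_i|$. For each $\gamma>1$, the unconstrained bound*

$$\|r_m\|\le\gamma\min_{p\in\mathbb P_m^*}\|p(\Lambda)\widehat c_0\|$$

*holds for all but at most*

$$\frac{2\gamma^2}{\gamma^2-1}\,\tau\ell_2\log\left(1+\frac{\xi+\|R_0\|}{\varepsilon}\right)$$

*values of $m$.*

*Proof.* (i) By (3.5) with $J=\emptyset$,

$$\left|\log\frac{\|r_m\|}{\nu_m(c_0)}\right|\le\log G_m+\log_+\frac{\|r_m\|}{\nu_m(Kc_0)}+\log_+\frac{\nu_m(c_0)}{\|r_m\|}.\tag{5.2}$$

The first terms add up to at most $\tau\ell\log\kappa_\varepsilon$. The two ratios on the right are bounded by $\|X\|$ and $\|Y\|$, respectively, and hence by $\sqrt\ell$. The inequality $x\le(1+x)(1-e^{-x})$ for $x\ge0$ shows that

$$\log Q\le\tfrac12(1+\log\ell)(1-Q^{-2})\qquad(1\le Q\le\sqrt\ell).$$

Next, $\log_+x\le x^2/(2e)$, and the squared singular values of $X_0$ add up to $\ell$. By (5.1), $\sum_i\log_+\sigma_i(X)\le\ell/(2e)$, and the same holds for $Y$.

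Recalling (2.1), apply (4.1) to $(S,c)=(X,Kc_0)$ and (4.2) to $(S,c)=(Y^{-H},c_0)$, both with $\sigma=1$. It follows that each of the last two terms in (5.2) has sum at most $\tau\ell(1+\log\ell)/(2e)$.

(ii) Take $\psi$ from (3.6), with $J$ indexing the last two blocks. Then

$$\psi(A)p(A)r_0=\widehat X\,[\psi(\Lambda_1)p(\Lambda_1)\widehat c^{(1)};0;0],$$

and $\|\psi(\Lambda_1)\|\le1$. This gives the first inequality. The second holds because $\widehat c^{(1)}$ is the first block of both $c_0$ and $\widehat c_0$.

(iii) Let $E$ be the diagonal matrix with $E\widehat c^{(2)}=R_0\widehat c^{(3)}$, so that $\|E\|=\xi$. The second block of $\widehat X^Hp(A)r_0$ equals

$$p(\Lambda_2)\widehat c^{(2)}+\frac{R_0p(\Lambda_3)-p(\Lambda_2)R_0}{\varepsilon}\,\widehat c^{(3)}=\Big(I-\frac E\varepsilon\Big)p(\Lambda_2)\widehat c^{(2)}+\frac{R_0}\varepsilon\,p(\Lambda_3)\widehat c^{(3)}.$$

Therefore $\|r_m\|=\nu_m(T,\widehat c_0)$ for all $m$, where

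$$T=\begin{bmatrix}I&&\\&I-E/\varepsilon&R_0/\varepsilon\\&&I\end{bmatrix}.$$

In particular, $r_m=0$ for $m\ge d(\widehat c_0)$. Since $T-I$ has rank at most $\ell_2$, at most $\ell_2$ singular values of $T$ exceed one, and none exceeds $1+(\xi+\|R_0\|)/\varepsilon$. Apply (4.1) with $\sigma=1$. Each step with $Q_m>\gamma$ contributes more than $1-\gamma^{-2}$ to its left-hand side, which gives the count. $\square$

For $\|R_0\|\le1$, $\varepsilon\le1$ and $\ell\ge2$, the bound in (i) is at most $\tau\ell\log(2\ell/\varepsilon)$. In the two-dimensional case $R_0=1$, part (iii) says that [9, Theorem 2.4], with its constant $\sqrt3$, remains true without the constraint at all but at most $3\tau\log(1+(1+\xi)/\varepsilon)$ steps.

*Remark 5.2.* The bound (1.3) has no converse with a constant depending only on the eigenvectors. Let $R_0=1$ and $2\le m\le n-2$. Fix $\varepsilon\in(0,1)$, a block $\Lambda_1$ with $n-2$ distinct nonzero entries, and a vector $\widehat c_0$ without zero entries. Put $\Lambda_2=\delta$ and $\Lambda_3=2\delta$.

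Suppose the constrained minimum stayed bounded along a sequence $\delta\to0$. The minimizers would be bounded at the origin and at the $n-2$ entries of $\Lambda_1$, so a subsequence would converge to some $p\in\mathbb P_m^*$. The constraint would give $p(0)=(1-\varepsilon)p(0)$, which is impossible. Thus the right-hand side of (1.3) tends to infinity, although $\|r_m\|\le\|r_0\|$. By (3.1), the bound (3.3) with $J=\emptyset$ never overestimates by more than $\|X\|\|Y\|G_m$.

## 6. Sharpness.

We first embed a small problem in a larger one in which each step is repeated $k$ times. Fix $k\ge1$, $\ell\ge2$ and $0<\eta<1$. Let $\mu_i=1+\eta i/\ell$ and $\Delta=\operatorname{diag}(\mu_1,\dots,\mu_\ell)$, and let $c\in\mathbb C^\ell$ have no zero entry. For nonsingular $S_0\in\mathbb C^{\ell\times\ell}$ put

$$g_j(S_0)=\min_{q\in\mathbb P_j^*}\|S_0q(\Delta)c\|,\qquad0\le j<\ell.$$

Let $\varphi(z)=z\prod_{h=1}^{k-1}(1-z/h)$. For small $\delta>0$, the equation $\varphi(z)=\delta\mu_i$ has $k$ real roots $\lambda_{ih}$, $0\le h<k$. They satisfy $\lambda_{ih}\to h$ as $\delta\to0$, and $\lambda_{i0}=\delta\mu_i+O(\delta^2)$. These $n=k\ell$ numbers are distinct and positive.

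We take them as the entries of $\Lambda$, listing $\lambda_{10},\dots,\lambda_{\ell0}$ last. The polynomial $1-\varphi/\delta$ shows that

$$M_k\le\eta,\qquad\tau\le k\,\frac{1+\eta}{1-\eta}.\tag{6.1}$$

Finally, let $c_\delta=[\sqrt\delta\,\mathbf 1;c]\in\mathbb C^n$, where $\mathbf 1$ is a vector of ones.

**Lemma 6.1.** *For $S=\operatorname{blkdiag}(I,S_0)$ and $0\le m<n$,*

$$\lim_{\delta\to0}\nu_m(S,c_\delta)=g_{\lfloor m/k\rfloor}(S_0).$$

*Moreover,*

$$\lim_{\eta\to0}\prod_{j<\ell}\frac{g_j(S_0)}{g_j(I)}=|\det S_0|.$$

*Proof.* Let $j=\lfloor m/k\rfloor$ and let $q$ attain $g_j(S_0)$. The polynomial $q(\varphi/\delta)\in\mathbb P_m^*$ gives $\nu_m(S,c_\delta)^2\le g_j(S_0)^2+O(\delta)$.

Conversely, let $p$ attain $\nu_m(S,c_\delta)$. By the bound just proved, $p(\lambda_{ih})=O(\delta^{-1/2})$ for all $i,h$. Since $\deg p<(j+1)k$, we can write

$$p(z)=\sum_{s=0}^{k-1}z^s\,q_s(\varphi(z)/\delta),\qquad\deg q_s\le j,\qquad q_0(0)=p(0)=1.$$

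For fixed $i$, the equations $p(\lambda_{ih})=\sum_s\lambda_{ih}^sq_s(\mu_i)$ form a Vandermonde system whose nodes tend to $0,\dots,k-1$. Hence $q_s(\mu_i)=O(\delta^{-1/2})$. Since $\lambda_{i0}=O(\delta)$, this yields $p(\lambda_{i0})=q_0(\mu_i)+O(\delta^{1/2})$. It follows that $\nu_m(S,c_\delta)\ge g_j(S_0)-O(\delta^{1/2})$, which proves the first limit.

For the second, write $\Delta=I+\eta Z$. Let $\phi_0,\dots,\phi_{\ell-1}$ be the orthonormal polynomials for the norm $f\mapsto\|S_0f(Z)c\|$, which does not depend on $\eta$. Denote their leading coefficients by $1/h_j(S_0)>0$. Under the substitution $f(z)=q(1+\eta z)$, the condition $q(0)=1$ becomes $f(-1/\eta)=1$. The Cauchy–Schwarz inequality and its equality case give

$$g_j(S_0)^{-2}=\sum_{s\le j}|\phi_s(-1/\eta)|^2,$$

so $\eta^{-j}g_j(S_0)\to h_j(S_0)$. The $h_j(S_0)$ are the diagonal entries of the triangular factor in the QR factorization of $S_0[c,Zc,\dots,Z^{\ell-1}c]$. Therefore $\prod_jh_j(S_0)=|\det S_0|\prod_jh_j(I)$. $\square$

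**Theorem 6.2.** *Let $k\ge1$, $\ell\ge2$, $n=k\ell$ and $0<\theta<1$. Consider real $n\times n$ matrices of the form (1.2) with distinct positive eigenvalues, $\ell_2=\ell-1$, $\ell_3=1$ and $R_0=\mathbf 1/\sqrt{\ell-1}$. Put $\kappa=(1+1/((\ell-1)\varepsilon^2))^{1/2}$.*

(i) *For every $\varepsilon>0$ there are such a matrix and an initial residual with $d=n$, $\tau\le k+\theta$ and*

$$\prod_{m<n}\frac{\|r_m\|}{\nu_m(c_0)}\ge(1-\theta)\,\kappa^{k(\ell-1)},\qquad\text{while}\qquad\prod_{i=1}^n\kappa_i\le\sqrt\ell\,\kappa^\ell.$$

(ii) *For every sufficiently small $\varepsilon>0$ there are such a matrix and an initial residual with $d=n$, $k_*\le k$ and*

$$\nu_k(\widehat c_0)\le\nu_k(c_0)\le\theta\,\|r_{k\ell-1}\|.$$

*Proof.* Take $\widehat X=I$, the matrix $\Lambda$ constructed above, and $r_0=[\sqrt\delta\,\mathbf 1;e_\ell]$. The second block has $\ell-1$ condition numbers equal to $\kappa$, and the last condition number is $(1+\varepsilon^{-2})^{1/2}\le\sqrt\ell\,\kappa$. In (5.1),

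$$Y_0^H=\begin{bmatrix}I/\kappa&-R_0/(\varepsilon\kappa)\\0&1\end{bmatrix}.$$

Let $S_0=Y_0^{-H}$ and $c=Y_0^He_\ell$. The entries of $c$ are nonzero and have modulus at most one. Thus $c_0=c_\delta$ and $d=n$, and $\|r_m\|=\nu_m(S,c_\delta)$ by (2.1).

(i) By Lemma 6.1, the product of the ratios tends to $\prod_{j<\ell}(g_j(S_0)/g_j(I))^k$ as $\delta\to0$. This in turn tends to $|\det S_0|^k=\kappa^{k(\ell-1)}$ as $\eta\to0$. Choose first $\eta$ and then $\delta$ small enough, and use (6.1).

(ii) Since $|\widehat c_0|\le|c_0|$ entrywise, $\nu_k(\widehat c_0)\le\nu_k(c_0)$. Fix $\eta=\theta/(4\sqrt\ell)<1/3$. Then $k_*\le k$ by (6.1), and the polynomial $1-z$ gives $g_1(I)\le\theta/4$.

For $q\in\mathbb P_{\ell-1}^*$, the vector $S_0q(\Delta)c$ has the entries

$$\frac{q(\mu_\ell)-q(\mu_i)}{\varepsilon\sqrt{\ell-1}}\quad(i<\ell),\qquad q(\mu_\ell).$$

With $L_i$ the Lagrange polynomials of the nodes $\mu_i$, we have

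$$1=q(0)=q(\mu_\ell)+\sum_{i<\ell}L_i(0)\big(q(\mu_i)-q(\mu_\ell)\big).$$

The Cauchy–Schwarz inequality yields

$$1\le g_{\ell-1}(S_0)^2\Big(1+\varepsilon^2(\ell-1)\sum_{i<\ell}|L_i(0)|^2\Big),$$

so $g_{\ell-1}(S_0)\ge1/2$ for all small $\varepsilon$. By Lemma 6.1, $\nu_k(c_0)/\|r_{k\ell-1}\|$ tends to $g_1(I)/g_{\ell-1}(S_0)\le\theta/2$ as $\delta\to0$. $\square$

Suppose that Theorem 3.1 held with $\alpha\tau$ in place of $\tau$ in (3.2), for some absolute constant $\alpha$. Letting $\varepsilon\to0$ in part (i) would give $\alpha(k+\theta)\ell\ge k(\ell-1)$ for all $\ell$ and $\theta$, and hence $\alpha\ge1$. This remains true if $\|X\|$ in (3.3) is replaced by any function of $n$, and the same argument applies to Theorem 5.1(i).

Part (ii) shows that the delay $\ell k_*$ in Theorem 5.1(ii) cannot be reduced to $(\ell-1)k_*-1$, even at the price of a factor depending on $n$. We do not determine the exact delay between these two values.

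*Remark 6.3.* The constant $2\tau$ in Theorem 4.1 is optimal in the same sense. Take $\sigma=1$ and $S_0=\beta I$ with $\beta>1$. By Lemma 6.1, the left-hand side of (4.1) tends to $k\ell(1-\beta^{-2})$ as $\delta\to0$, while the right-hand side is $2\tau\ell\log\beta$. By (6.1), their ratio can be made arbitrarily close to one by letting $\eta\to0$ and $\beta\to1$. The choice $\beta<1$ treats (4.2).

## 7. Conclusions.

For a nonsingular diagonalizable matrix, we have enclosed the GMRES residual norm between two multiples of an unconstrained least squares problem on the eigenvalues. Apart from the factor $\|X\|\|Y\|$, the gap is a weighted geometric mean of the eigenvalue condition numbers, in which each eigenvalue has total weight at most $\tau$ over the run. In the model of [9], this gives a bound on the area between the nonnormal and normal convergence curves, and a bound on the delay that is independent of $\varepsilon$. A companion estimate covers eigenvector matrices with a few small singular values and no orthogonality. The bounds weaken when the normal problem itself converges slowly, since $\tau$ is then large, and section 6 shows that this dependence is unavoidable in general.
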